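# The Common Blind Spot of Conformal Test Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Each conformity function has a blind spot, consisting of the data laws under which its conformal p-values are IID uniform. We ask what lies in the blind spots of *all* conformity functions at once, with no assumption of independence or stationarity. For $n$ distinct observations, the answer depends on parity. If $n$ is even, only the exchangeable laws remain. If $n$ is odd, exactly their perturbations by simplicial cycles remain, and these hide at most one bit.

Repeated values change the picture. For infinite streams, a law in the common blind spot is exchangeable on two letters, and absolutely continuous with respect to an exchangeable law on three. On four letters it can drive an e-process to infinity almost surely. Fresh noise in the scores removes all of these blind spots: we construct a single noisy score whose p-values are IID uniform if and only if the infinite stream is exchangeable.

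## 1 Introduction

A conformal test martingale (CTM) bets against the uniformity of the p-values computed from a conformity function $A$ (Vovk et al., 2003, 2022). Hallberg Szabadváry (2026a,b) showed that drastic distribution shifts can leave these p-values exactly IID uniform. For independent observations, he describes such *$A$-cryptic* shifts through the class $[P]_A$ of distributions with the same score distribution as $P$. He considers an adversary who knows $A$, and suggests ensembles as a defence.

What can an adversary hide without knowing $A$, or when facing the ensemble of all conformity functions? The classes $[P]_A$ intersect in $\{P\}$, which suggests that nothing can be hidden. For dependent streams this is false, because p-values retain only the relative order of the scores.

The closest earlier question concerns *two-colour exchangeability*, the requirement that every binary recoding of a sequence be exchangeable (Bladt and Shaiderman, 2019). Tripathi (2023) showed that it does not imply exchangeability for finite sequences, and left the infinite case open. Our condition is stronger (Appendix A.3), so our examples also cover that case. For IID samples on discrete spaces, Saad et al. (2019) characterise equality of two distributions by uniformity of a rank. Hallberg Szabadváry (2026b) announces an extended treatment of dependent processes, which we have not seen.

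**Contributions.**

1. We determine the common blind spot exactly for distinct observations (Theorem 3).
2. We prove a converse to conformal validity for arbitrary streams. One noisy score identifies the data law as fully as any distribution-free statistic can (Theorem 4).
3. We show that, once values repeat, all deterministic conformity functions together fail to do this. We find the exact alphabet sizes at which the failure begins and at which it hides unbounded evidence (Theorem 6).

## 2 Background

Let $\mathbf Z$ be a standard Borel space. By a *conformity function* we always mean a deterministic measurable map $A:\mathbf Z\to\mathbb R$. A *noisy score* is a Markov kernel $K$ from $\mathbf Z$ to $\mathbb R$: given the data $Z_1,Z_2,\dots$, the scores $\alpha_i\sim K(Z_i,\cdot)$ are drawn independently. Conformity functions are the special case $\alpha_i=A(Z_i)$. The p-values are

$$p_k=\frac{a_k+\tau_kb_k}{k},\qquad a_k=|\{i\le k:\alpha_i<\alpha_k\}|,\quad b_k=|\{i\le k:\alpha_i=\alpha_k\}|,$$

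with independent uniform $\tau_k\in[0,1]$. Exchangeable data give exchangeable scores, so noise does not affect validity.

An *e-process* is a nonnegative process, adapted to the data, whose mean is at most one at every stopping time under every exchangeable law (Ramdas et al., 2022).

The *ranking* is the order on the indices given by the scores, with ties broken by further independent uniform variables $\eta_i\in[0,1]$.

**Proposition 1.** *The law of the p-values and the law of the ranking determine each other. The first $n$ p-values are IID uniform if and only if the ranking of $1,\dots,n$ is uniform.*

*Proof.* Let $r_k$ be the rank of $k$ among $1,\dots,k$. Given the scores, $r_k-a_k$ is the sequential rank of $\eta_k$ within its tie class. These variables are independent and uniform on $\{1,\dots,b_k\}$. Hence $(p_k)$ has the law of $((r_k-1+\tau_k)/k)$, and $(\lceil kp_k\rceil)$ has the law of $(r_k)$. Finally, $(r_1,\dots,r_n)$ encodes the ranking of $1,\dots,n$ bijectively. ∎

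**Definition 2 (Universally cryptic laws).** Let $n\le\infty$. A law on $\mathbf Z^n$ is *$K$-cryptic* if the p-values of $K$ are IID uniform under it. It is *universally cryptic* if it is $A$-cryptic for every conformity function $A$. It is *repeat-free* if the observations are almost surely distinct.

A finite signed measure is *symmetric* if it is invariant under finite permutations of the coordinates. For finite $n$, a *cycle* is a finite signed measure $c$ on $\mathbf Z^n$ that changes sign under every transposition and has zero marginal on the first $n-1$ coordinates. For finite $\mathbf Z$, these are the real $(n-1)$-cycles of the simplex with vertex set $\mathbf Z$. We write $\bar\mu$ for the average of $\mu$ over all permutations of the coordinates.

## 3 The Common Blind Spot

We first determine which pairs of laws no score can separate. Full proofs are in the appendices.

**Theorem 3 (Parity law).** *Let $2\le n<\infty$, and let $\mu,\nu$ be laws on $\mathbf Z^n$. The following are equivalent.*

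1. *For every noisy score, $\mu$ and $\nu$ give the same law of p-values.*
2. *The measure $\mu-\nu$ is symmetric if $n$ is even, and is the sum of a symmetric measure and a cycle if $n$ is odd.*

*If $\mu$ and $\nu$ are repeat-free, these are also equivalent to:*

3. *For every conformity function, $\mu$ and $\nu$ give the same law of p-values.*

*Proof sketch.* The probability of a ranking is a coefficient in a product of exponentials in a tensor algebra. Varying the score produces commutators, and these detect every irreducible representation of the symmetric group except the trivial one and, for odd $n$, the sign. For odd $n$, the sign of a ranking is an alternating sum of signs of shorter rankings, so it vanishes on cycles. ∎

Take $\nu=\bar\mu$, so that $\mu-\nu$ has no symmetric part. For repeat-free $\mu$ we obtain

$$\mu\text{ is universally cryptic}\iff\begin{cases}\mu=\bar\mu,&n\text{ even},\\ \mu-\bar\mu\text{ is a cycle},&n\text{ odd}.\end{cases}$$

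In particular, an infinite repeat-free stream is universally cryptic if and only if it is exchangeable.

**One hidden bit.** If $\mu=\bar\mu+c$ for a cycle $c$, then a transposition shows that $\bar\mu-c\ge0$. Thus $\mu\le2\bar\mu$, and

$$D_{\mathrm{KL}}(\mu\,\|\,\bar\mu)\le\log2.$$

The bound is attained. Arrange $n+1$ distinct cards by a uniformly random *even* permutation, and deal $n$ of them. Then $c(z_1,\dots,z_n)=\operatorname{sgn}(z_1,\dots,z_{n+1})/(n+1)!$, where $z_{n+1}$ is the undealt card. This is a cycle, and $\mu=2\bar\mu$ on the support of $\mu$. The deal is invisible to every conformity function exactly when $n$ is odd.

For infinite streams, one noisy score can do the work of all of them. In the next statement, restricting the range of $A$ costs nothing, since only the order of its values matters.

**Theorem 4 (A score with no blind spot).** *Let $A:\mathbf Z\to(0,1)$ be a conformity function and let $0<\varepsilon\le1$. There is a noisy score $K^*$ that outputs $A(z)$ with probability $1-\varepsilon$ and has the following property. Two laws $\mu,\nu$ on $\mathbf Z^\infty$ give the same law of p-values if and only if $\mu-\nu$ is symmetric. In particular, a law is $K^*$-cryptic if and only if it is exchangeable.*

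*Proof sketch.* A countable family of scores suffices in Theorem 3. Give them disjoint ranges, and send each observation independently to one of them. Limiting ranks reveal where each observation was sent. ∎

**Remark 5 (Optimality).** Suppose a possibly randomised statistic has the same law under all exchangeable laws. The p-value sequence of any full conformal transducer is an example. If $\mu-\nu$ is symmetric, its positive and negative parts are symmetric and have equal mass, so the statistic has the same law under $\mu$ and $\nu$. Hence $K^*$ separates every pair of laws that any such statistic separates. Also, when $|\mathbf Z|\ge3$, no finite family of finitely valued noisy scores can replace $K^*$ (Proposition 8).

The noise is necessary, as the next theorem shows.

**Theorem 6 (Streams with repeats).** *Consider laws on $\mathbf Z^\infty$.*

- **(a)** *If $|\mathbf Z|=2$, every universally cryptic law is exchangeable.*
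- **(b)** *If $|\mathbf Z|=3$, there are non-exchangeable universally cryptic laws. Each is absolutely continuous with respect to some exchangeable law, so under it every e-process is almost surely bounded.*
- **(c)** *If $|\mathbf Z|\ge4$, there are a universally cryptic law $\mu$ and an e-process with $E_n\to\infty$ $\mu$-almost surely. In particular, $\mu$ is singular to every exchangeable law.*
- **(d)** *If $\mathbf Z$ is infinite, one can arrange in (c) that $\liminf_n(\log n)^4n^{-1}\log E_n>0$ almost surely.*

## 4 Example: four letters hidden from every conformity function

This section proves Theorem 6(c). We start with a calculation used in all our constructions.

Let $M$ be a random distribution on countably many letters. Given $M$, let the $Z_j$ be independent with laws $Q_j\ll M$. Suppose the score of $z$ takes the value $l$ with probability $k_l(z)$, where $l$ ranges over a countable set. Put $\theta_l^-=\sum_{l'<l}M(k_{l'})$ and $I_l=(\theta_l^-,\theta_l^-+M(k_l)]$. If $\alpha_j=l$, set $U_j=\theta_l^-+\eta_jM(k_l)$. The order of the $U_j$ is the ranking. Given $M$, they are independent with densities

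$$\sum_{l:\,M(k_l)>0}\frac{Q_j(k_l)}{M(k_l)}\mathbf 1_{I_l}(u).\tag{1}$$

By Proposition 1, the stream is cryptic if the $U_j$ are unconditionally IID uniform.

**The stream.** Let $\pi_1,\pi_2,\dots$ be independent uniform permutations of the letters $\{1,2,3,4\}$, with signs $s_j$. Define

$$M(x)=\frac9{10}\sum_{j\ge1}\pi_j(x)10^{-j},\qquad Q_j=M+\frac{s_j}{10}(\delta_1-M).$$

The numbers $M(x)$ lie in $[0.1,0.4]$ and sum to one, so each $Q_j$ is a distribution. The decimal digits of $\frac{10}9M$ determine all the $\pi_j$. Thus the long-run frequencies record the direction in which each individual observation was biased. As in secret sharing (Shamir, 1979), the part of this record that one conformity function uses reveals nothing about those directions.

**Every CTM is blind.** Fix $A$, and let

$$I=\big(M\{A<A(1)\},\,M\{A\le A(1)\}\big].$$

By (1), the density of $(U_1,\dots,U_n)$ on $[0,1]^n$ is

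$$\mathbb E\prod_{j\le n}\Big[1+\frac{s_j}{10}\Big(\frac{\mathbf 1_I(u_j)}{|I|}-1\Big)\Big].\tag{2}$$

Each letter scores below, equal to, or above $A(1)$. Two of the four letters therefore fall in the same class. Exchange their images under one permutation $\pi_j$. This preserves the law of the permutations, the interval $I$ and all other signs, and it reverses $s_j$. Hence, given $I$, the signs are independent and fair, and (2) equals one.

**An e-process diverges.** Since $N^{-1}\sum_{j\le N}s_j\to0$, the empirical frequencies converge to $M$ almost surely. The digits $\pi_j(x)$ avoid $0$ and $9$, so any sufficiently close approximation of $\frac{10}9M(x)$ has the same first $k$ digits. We can therefore choose increasing integers $N_k>2k$ and estimates $\hat s_{k,1},\dots,\hat s_{k,k}\in\{\pm1\}$, computed from $Z_{2k+1},\dots,Z_{N_k}$, that equal $s_1,\dots,s_k$ with probability at least $1-2^{-k}$. Put

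$$T_k=\frac1k\sum_{j\le k}\hat s_{k,j}\big(\mathbf 1\{Z_j=1\}-\mathbf 1\{Z_{k+j}=1\}\big),\qquad E_n=\frac{|\{k:N_k\le n,\ T_k>0.05\}|}{800}.$$

Under any IID law, given the estimates, the summands of $T_k$ are independent, centred and bounded by one. Hoeffding's inequality gives $\mathbb P(T_k>0.05)\le e^{-k/800}$. By de Finetti's theorem, the same bound holds under every exchangeable law. So $E_n$ is nondecreasing with $\mathbb E E_\infty\le1$, and it is an e-process.

Under our stream, the estimates are almost surely correct for all large $k$. With the true signs in their place, the summands are independent given $M$, with means $(1-M(1))(1-s_js_{k+j})/10$. For each $k$, the products $s_js_{k+j}$, $j\le k$, are independent fair signs. Hoeffding's inequality and the Borel–Cantelli lemma give

$$T_k\to\frac{1-M(1)}{10}\ge0.06\quad\text{almost surely}.$$

Hence $E_n\to\infty$. This event is null under every exchangeable law. ∎

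## 5 Discussion

**Adversarial implications.** The stream in Section 4 does not depend on $A$. It therefore evades a secret conformity function, one drawn at random independently of the stream, and every member of any ensemble of such functions. For infinite streams, Theorem 3 shows that exact evasion of this kind requires repeated values.

**Conformity function design.** Drawing a random function once and drawing fresh noise at each step have different effects. The former gives equal observations equal scores. The latter can place them in different parts of the ranking, and doing so with arbitrarily small probability closes the blind spot.

**Inductive conformal prediction.** Theorem 6 concerns fixed functions, each monitored through its own p-values. It makes no claim about functions trained on the monitored stream, or about the joint law of several p-value sequences. The comparison in Remark 5 does include retrained scores.

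**Limitations.** Theorem 4 is an identification result. It gives no detection rate, and does not assert that a CTM based on $K^*$ diverges whenever some e-process does. For deterministic scores with repeats, we find the thresholds in Theorem 6 but do not describe every universally cryptic law.

## Appendix A: Proofs

By Proposition 1, we may work with rankings throughout. Fix successively finer finite measurable partitions $\mathcal P_r$ of $\mathbf Z$ that separate points and generate its $\sigma$-field. A *simple score* outputs $l\in\{1,\dots,L\}$ with probability $k_l(z)$, where the $k_l$ are strictly positive, rational-valued and constant on the cells of some $\mathcal P_r$. There are countably many simple scores.

### A.1 The parity law

The algebra below has known antecedents. Products of exponentials are path signatures (Chen, 1957), and Diehl et al. (2024, Proposition 3.6) describe the span of the signatures of closed loops. The list of representations in Step 3 corresponds to the constituents of the derangement representation (Désarménien and Wachs, 1988; Reiner and Webb, 2004), which Clémençon et al. (2014) use for incomplete rankings. We prove the facts we need directly.

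**Lemma 7.** *Let $2\le n<\infty$. If laws $\mu,\nu$ on $\mathbf Z^n$ give the same ranking law for every simple score, then condition 2 of Theorem 3 holds.*

*Proof.* Put $\rho=\mu-\nu$. Fix $r$, and let $F$ be the finite-dimensional space of functions constant on the cells of $\mathcal P_r$. Regard $F^{\otimes n}$ as a space of functions on $\mathbf Z^n$, on which the symmetric group $\mathfrak S_n$ acts by permuting arguments. Products below are tensor products, and $[f,g]=fg-gf$. The constant function $\mathbf 1\in F$ has degree one.

*Step 1: from scores to loops.* Given the data, the probability that a simple score ranks the indices in increasing order is

$$\sum_{n_1+\dots+n_L=n}\frac{k_1^{\otimes n_1}\otimes\cdots\otimes k_L^{\otimes n_L}}{n_1!\cdots n_L!}=(e^{k_1}\cdots e^{k_L})_n,$$

where the subscript selects degree $n$. Permuting the arguments gives the probabilities of the other rankings.

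For $\pi\in\mathfrak S_n$, the integral $\int\pi(e^{k_1}\cdots e^{k_L})_n\,d\rho$ is a homogeneous polynomial in $(k_1,\dots,k_L)\in F^L$. It vanishes at the positive rational points of the affine space $\sum_lk_l=\mathbf 1$, and hence on that whole space. By homogeneity it vanishes when $\sum_lk_l=t\mathbf 1$ with $t\ne0$. By continuity it vanishes when $\sum_lk_l=0$.

Call $e^{k_1}\cdots e^{k_L}$ a *loop* if $\sum_lk_l=0$. Let $\mathcal L_n$ be the span of the degree-$n$ parts of loops, and let $V_n$ be the $\mathfrak S_n$-submodule it generates. We have shown that $\rho$ annihilates $V_n$.

*Step 2: closure properties.* For $f,g\in F$,

$$[f,g]\in\mathcal L_2,\qquad[f,\mathcal L_a]\subseteq\mathcal L_{a+1},\qquad\mathcal L_a\mathcal L_b\subseteq\mathcal L_{a+b}.\tag{3}$$

The first holds because $[f,g]=(e^fe^ge^{-f}e^{-g})_2$. For the second, take the coefficient of $t$ in $(e^{tf}Ge^{-tf})_{a+1}$, where $G$ is a loop. For the third, scale the exponents of two loops by $s$ and $t$, multiply the loops, and take the coefficient of $s^at^b$. It follows that $\Lambda^2F\subseteq V_2$ and $V_aV_b\subseteq V_{a+b}$.

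*Step 3: the visible representations.* Let $S^\lambda$ be the irreducible representation indexed by a partition $\lambda$ of $n$. Call $\lambda$ *visible* if $V_n$ contains every copy of $S^\lambda$ in $F^{\otimes n}$. Equivalently, $S^\lambda$ does not occur in $F^{\otimes n}/V_n$. We use two facts.

(i) *The partition $(n-1,1)$ is visible for $n\ge2$.* Define $\gamma\in\mathbb R[\mathfrak S_n]$ by the formal identity

$$\gamma(f_1\cdots f_n)=[f_1,[f_2,\dots,[f_{n-1},f_n]\dots]].$$

By (3), $\gamma$ acts as zero on $F^{\otimes n}/V_n$. The formal words $x^iyx^{n-1-i}$ span a copy of $S^{(n)}\oplus S^{(n-1,1)}$, in which

$$\gamma(x^{n-1}y)=\sum_i(-1)^i\binom{n-1}i x^{n-1-i}yx^i\ne0.$$

The coefficients of $\gamma$ sum to zero, so $\gamma$ kills $S^{(n)}$. Hence it does not kill $S^{(n-1,1)}$, which therefore cannot occur in the quotient.

(ii) *If $\kappa$ is visible and $\lambda$ arises by adding two boxes to $\kappa$ in different rows, then $\lambda$ is visible.* Pieri's rule with Frobenius reciprocity (Fulton, 1997, Chapter 7) states that the restriction of such an $S^\lambda$ to $\mathfrak S_2\times\mathfrak S_{n-2}$ contains $\operatorname{sgn}\otimes S^\kappa$. Every copy of the latter in $F^{\otimes n}$ lies in $\Lambda^2F\otimes V_{n-2}\subseteq V_n$. So every copy of $S^\lambda$ meets $V_n$ nontrivially, and lies in it by irreducibility.

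Starting from $(1,1)$, these facts make $(1^n)$ visible for even $n$. They also make every $\lambda$ containing $(2,1)$ visible, by induction on $n$:

- Fact (i) covers $(n-1,1)$.
- The partitions $(2,2)$ and $(2,1,1)$ come from $(1,1)$.
- For $n\ge5$, the partition $(n-2,1,1)$ comes from $(n-3,1)$.
- In every other case $n\ge5$, and removing one box from each of the last two rows leaves a partition containing $(2,1)$.

Only $(n)$ and, for odd $n$, $(1^n)$ remain.

*Step 4: conclusion.* Let $s$ and $c$ be the symmetrisation and antisymmetrisation of $\rho$. By Step 3, $\rho-s-c$ annihilates $F^{\otimes n}$, and so does $c$ when $n$ is even. This holds for every $r$. Hence $\rho=s+c$, with $c=0$ for even $n$.

For odd $n$, apply the even case to the first $n-1$ observations. The marginal of $\rho$ is symmetric, so the marginal of $c$ is both symmetric and alternating. It is therefore zero, and $c$ is a cycle. ∎

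*Proof of Theorem 3.* Lemma 7 gives $1\Rightarrow2$, and $1\Rightarrow3$ is immediate.

For $2\Rightarrow1$, the symmetric part of $\mu-\nu$ has total mass zero and gives equal weight to all rankings. So it gives each of them weight zero.

Now let $n$ be odd and let $c$ be a cycle. It gives a ranking $\sigma$ the weight

$$\frac{\operatorname{sgn}\sigma}{n!}\int\mathbb E[\chi\mid z]\,dc(z),$$

where $\chi$ is the sign of the random ranking. Let $R_i$ be the rank of $i$, and let $\chi_i$ be the sign of the ranking with $i$ deleted. Then $\chi_i=(-1)^{i+R_i}\chi$, so

$$\sum_{i=1}^n(-1)^{i-1}\chi_i=\chi\sum_{r=1}^n(-1)^{r-1}=\chi.$$

The function $\mathbb E[\chi_i\mid z]$ does not depend on $z_i$, and all marginals of $c$ on $n-1$ coordinates vanish. The weight is therefore zero.

For $3\Rightarrow2$, let $K$ be a simple score, and take $r$ large enough that $K$ is constant on the cells of $\mathcal P_r$. Form a random conformity function by drawing its value on each cell independently from $K$. Every realisation gives the same ranking law under $\mu$ and $\nu$. When the observations lie in distinct cells, their scores have exactly the conditional law prescribed by $K$. Both laws are repeat-free, so the probability of two observations sharing a cell tends to zero as $r\to\infty$. Thus $K$ gives the same ranking law under $\mu$ and $\nu$, and Lemma 7 applies. ∎

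### A.2 The score with no blind spot

*Proof of Theorem 4.* List the simple scores as $K_1,K_2,\dots$, where $K_j$ has $L_j$ values. Put $w_0=1-\varepsilon$, $w_j=\varepsilon2^{-j}$ for $j\ge1$, and $t_j=\sum_{h<j}w_h$. For each observation, independently draw $J_i$ with $\mathbb P(J_i=j)=w_j$.

- If $J_i=0$, output $A(Z_i)$.
- If $J_i=j\ge1$, draw $l$ from $K_j(Z_i,\cdot)$ and output $j+l/(L_j+1)$.

Let $R_i^N$ be the rank of $i$ among the first $N$ indices, and put $u_i=\liminf_NR_i^N/N$. Under any data law, the strong law for the $J$'s gives $t_{J_i}\le u_i\le t_{J_i+1}$.

Both inequalities are almost surely strict when $J_i=j\ge1$. Indeed, let $\beta_j>0$ be the smallest probability occurring in $K_j$. Condition on the data, on $\alpha_i$ and on $\eta_i$. Each other index, independently, ties with $i$ and is ranked below it with probability at least $w_j\beta_j\eta_i$. It ties and is ranked above with probability at least $w_j\beta_j(1-\eta_i)$. Both kinds of index therefore have positive lower density.

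Consequently, for $j\ge1$ and under every data law,

$$\{J_1=\dots=J_n=j\}=\{t_j<u_i<t_{j+1}\text{ for all }i\le n\}\quad\text{almost surely}.$$

The right side is an event about the ranking alone. The left side has positive probability and is independent of the data. Conditionally on it, the ranking of $1,\dots,n$ has the law produced by $K_j$.

So if $\mu$ and $\nu$ give the same ranking law for $K^*$, they do so for every simple score and every $n$. Lemma 7, applied to all even $n$, shows that $\mu-\nu$ is symmetric. The converse follows from Theorem 3. Taking $\nu$ exchangeable gives the last assertion. ∎

### A.3 Two and three letters

For a finite word $z$, write $\mu(z)$ for the probability that the stream begins with $z$. Let $z^{(ij)}$ be $z$ with positions $i$ and $j$ exchanged. Put $w(z)=\mu(z)/\prod_xN_x(z)!$, where $N_x(z)$ counts the letter $x$.

*Proof of Theorem 6(a).* Let $A(x)<A(y)$. Let $\sigma$ be a list of the indices $1,\dots,N$, and let $z^{\sigma,k}$ have $x$ at the first $k$ listed indices and $y$ elsewhere. The probability of the ranking $\sigma$ is

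$$\sum_{k=0}^Nw(z^{\sigma,k})=\frac1{N!}.$$

Exchanging entries $k$ and $k+1$ of the list changes only the term indexed by $k$. Hence $\mu(z)=\mu(z^{(ij)})$ whenever $z_i=x$ and $z_j=y$. This is exchangeability. ∎

On any space, the same argument shows that every two-valued recoding of a universally cryptic stream is exchangeable.

*Proof of Theorem 6(b).* Existence follows from Proposition 8 below, since only finitely many weak orders exist on three letters.

Now let $\mu$ be any universally cryptic law on three letters, and let $C_N$ be the vector of letter counts at time $N$. The indicator sequence of each letter is exchangeable, so $C_N/N$ converges almost surely to a random distribution $M$. Put $m_*=\min_xM(x)$.

*Step 1: a second-difference identity.* Name the letters $x,y,v$ in any order, and let $A(x)<A(y)<A(v)$. Then

$$\sum_{0\le k\le l\le N}w(z^{\sigma,k,l})=\frac1{N!},\tag{4}$$

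where $z^{\sigma,k,l}$ has $x$ at the first $k$ listed indices, $y$ at the next $l-k$, and $v$ at the rest.

Take a word $z$ of length $N$ and distinct indices with $(z_i,z_{i'},z_j,z_{j'})=(x,y,y,v)$. Choose $\sigma$ to list the $x$'s ending with $i$, then the $y$'s starting with $i'$ and ending with $j$, then the $v$'s starting with $j'$. Take the mixed difference of (4) under the two adjacent exchanges $(ii')$ and $(jj')$. A term cancels unless its two cuts separate both pairs, so only one term survives. Its four words have the same counts, and we obtain

$$\mu(z)-\mu(z^{(ii')})-\mu(z^{(jj')})+\mu(z^{(ii')(jj')})=0.\tag{5}$$

*Step 2: passage to the limit.* Fix $n$, distinct $i,j\le n$, and letters at the other positions up to $n$. Let $u^{pq}$ be the resulting word of length $n$ with $p$ at $i$ and $q$ at $j$. For a function $H$ of such words, write

$$\square H=H(u^{xy})-H(u^{yy})-H(u^{xv})+H(u^{yv}).$$

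Let $t$ be a count vector with total $N$ and all entries greater than $n$. Among words with counts $t$, let $h_t(u)$ be the fraction beginning with $u$, and let $a_t(u)$ be the average of $\mu$ over those beginning with $u$.

Choose $z$ uniformly with counts $t$ and prefix $u^{xy}$. Choose $i',j'>n$ uniformly subject to $z_{i'}=y$ and $z_{j'}=v$. By symmetry in the positions after $n$, each word in (5) is uniform given its counts and prefix. Averaging (5) gives $\square a_t=0$.

The ratio $\mathbb P(Z_{1:n}=u,\,C_N=t)/h_t(u)$ equals $a_t(u)$ times a factor depending only on $t$. Let $g$ be continuous with compact support in the open simplex. For all large $N$, it follows that $\square$ annihilates the function

$$u\mapsto\mathbb E\left[\frac{\mathbf 1\{Z_{1:n}=u\}\,g(C_N/N)}{h_{C_N}(u)}\right],$$

where the integrand is zero when $g$ is. We have $h_{C_N}(u)\to M^{\otimes n}(u)$, and for large $N$ the denominators are uniformly bounded below on the support of $g$. By bounded convergence, and since $g$ is arbitrary, $\square f=0$ almost surely on $\{m_*>0\}$, where

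$$f(u)=\frac{\mathbb P(Z_{1:n}=u\mid M)}{M^{\otimes n}(u)}.$$

*Step 3: the density is additive and bounded.* Write $\Delta_i^{xy}f=f|_{u_i=x}-f|_{u_i=y}$. Step 2 gives $\Delta_i^{xy}\Delta_j^{yv}f=0$ for every ordering of the letters. Hence also

$$\Delta_i^{xy}\Delta_j^{xy}f=-\Delta_i^{yx}\Delta_j^{xv}f-\Delta_i^{xy}\Delta_j^{yv}f=0.$$

All mixed differences thus vanish. Since $f$ has mean one under $M^{\otimes n}$, we have $f(u)=1+\sum_i\phi_i(u_i)$ with $M(\phi_i)=0$.

Put $b_i=-\min\phi_i\ge0$. Since $f\ge0$, we have $\sum_ib_i\le1$. The function $\phi_i+b_i$ is nonnegative with $M$-mean $b_i$, so $\phi_i\le b_i(1/m_*-1)$. Therefore $f\le1/m_*$ for every $n$, and

$$\mu(\,\cdot\mid M)\le M^{\otimes\infty}/m_*\quad\text{almost surely on }\{m_*>0\}.$$

The restriction of $\mu$ to this event is absolutely continuous with respect to the exchangeable law $\mathbb E[M^{\otimes\infty}]$.

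*Step 4: the boundary.* On $\{M(v)=0\}$, de Finetti's theorem for the indicator of $v$ shows that $v$ almost surely never occurs. There the stream equals the two-valued recoding that replaces $v$ by $y$. So the restriction of $\mu$ to this event is dominated by the law of that recoding, which is exchangeable.

Hence $\mu$ is absolutely continuous with respect to the average of these three exchangeable laws and the one from Step 3. By Ville's inequality, every e-process is almost surely bounded under that average, and therefore under $\mu$. ∎

## Appendix B: Two Further Cryptic Streams

### B.1 Three letters

The construction uses the classical invisible functions of tomography with finitely many directions (Smith et al., 1977).

**Proposition 8.** *Let $|\mathbf Z|\ge3$. For every finite family of finitely valued noisy scores, some non-exchangeable law on $\mathbf Z^\infty$ is cryptic for all of them.*

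*Proof.* Use three letters $1,2,3$, and discard score values that are impossible on all three. Let $M$ be uniform on the open simplex. Let $h(M)$ be the product of the quantities $M(k_l)$ over all scores in the family and all their values. It is a positive polynomial, of degree $d$, say.

The endpoints of the intervals $I_l$ in (1), over the whole family, form a finite set of affine functions $\theta$ of $M$. For each of them, choose a nonzero direction in the plane of the simplex along which $\theta$ is constant. Let $\partial_\theta$ denote differentiation in that direction. For a nonzero smooth function $\beta$ with compact support in the open simplex, put

$$g=\Big(\prod_\theta\partial_\theta^{\,d+1}\Big)\beta.$$

Directional differentiation is injective on compactly supported smooth functions, so $g\ne0$. For every polynomial $q$ of degree at most $d$ and every $u$, integration by parts along the direction chosen for $\theta$ gives

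$$\mathbb E\big[g(M)\,q(M)\,\mathbf 1\{u\le\theta(M)\}\big]=0.\tag{6}$$

Take $Q_1=M+\varepsilon\,g(M)h(M)(\delta_1-\delta_2)$, with $\varepsilon>0$ small enough that this is always a distribution. Take $Q_j=M$ for $j\ge2$.

For each score in the family, $U_2,U_3,\dots$ are IID uniform and independent of $(M,U_1)$. By (1), the density of $U_1$ is

$$1+\varepsilon\sum_l\big(k_l(1)-k_l(2)\big)\,\mathbb E\Big[g(M)\frac{h(M)}{M(k_l)}\mathbf 1_{I_l}(u)\Big].$$

Each $h(M)/M(k_l)$ is a polynomial of degree at most $d$, so this density equals one by (6). The stream is therefore cryptic.

Finally, $M$ is the limiting frequency of the stream, and is unchanged by exchanging $Z_1$ and $Z_2$. Exchangeability would force $Q_1=Q_2$ almost surely, which fails because $g\ne0$. ∎

### B.2 Infinitely many letters

*Proof of Theorem 6(d).* Use a letter $0$ and letters $(j,x)$ with $j\ge1$ and $1\le x\le4$. Choose weights $w_j$ proportional to $1/(j\log^2(j+1))$ with sum $1/2$. With $\pi_j$ and $s_j$ as in Section 4, put

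$$M(0)=\tfrac12,\qquad M(j,x)=\frac{w_j\pi_j(x)}{10},\qquad Q_j=M+s_j(\delta_0-M).$$

Thus $Z_j=0$ if $s_j=1$. Otherwise, $Z_j$ is drawn from $M$ conditioned to avoid $0$.

Fix $A$. Formula (2) holds with $s_j$ in place of $s_j/10$, and with $I$ defined through $A(0)$. For each $j$, two of the four letters $(j,x)$ compare in the same way with $A(0)$. Exchanging their images under $\pi_j$ preserves $I$ and reverses only $s_j$. As before, the stream is universally cryptic.

Let $N_k=k+\lceil k\log^4(k+1)\rceil$. For $j\le k$, estimate $\pi_j$ by ranking the counts of the four letters $(j,x)$ in $Z_{k+1},\dots,Z_{N_k}$, with ties broken by a fixed rule. Let $\hat s_{k,j}$ be the sign of this estimate. Let $G_k$ be the event that both of the following hold:

- each sign occurs at least $k/3$ times among $\hat s_{k,1},\dots,\hat s_{k,k}$;
- for every $j\le k$, we have $Z_j=0$ exactly when $\hat s_{k,j}=1$.

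Under an IID law giving the letter $0$ probability $p$, conditioning on the estimates shows that

$$\mathbb P(G_k)\le(p(1-p))^{k/3}\le4^{-k/3}.$$

By de Finetti's theorem, the last bound holds under all exchangeable laws. Since $\sum_{k\ge1}2^{-k/3}<4$,

$$E_n=\frac14\sum_{k:\,N_k\le n}2^{k/3}\mathbf 1_{G_k}$$

is an e-process.

Under our stream, almost surely for all large $k$, each sign occurs at least $k/3$ times among $s_1,\dots,s_k$, and at least a third of $s_{k+1},\dots,s_{N_k}$ are negative. Condition on such a sequence of permutations. Each of the $4k$ counts is then binomial, with mean at least a constant times $\log^2k$.

By the Chernoff bound, all these counts are within $10\%$ of their means except with probability at most $8k\,e^{-b\log^2k}$, for some constant $b>0$. These probabilities are summable. Within each group the means are in the ratios $1:2:3:4$, so this accuracy recovers $\pi_j$. Hence $G_k$ holds almost surely for all large $k$.

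The largest $k$ with $N_k\le n$ is of order $n/\log^4n$. For this $k$ we eventually have $E_n\ge2^{k/3}/4$, which proves the claim. ∎
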